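# From Overlap Weights to Importance Weights: Limits and Minimax Rates for Three-Way Balancing

Claude

*Autonomous unpublished manuscript*

**Abstract.** Three-way kernel balancing was introduced by Chen, Huling, Chen and Yu to learn individualized treatment rules for a target population. Their main theorem gives two limits for the weights: overlap weights when a hyperparameter $\alpha$ is zero, and importance weights for every fixed $\alpha>0$. We show that these are the endpoints of a continuum of limits indexed by $2n\alpha/\lambda$, where $n$ is the source sample size and $\lambda$ is the penalty. Outside one degenerate case, the weights converge to a given point of this path if and only if the index does. The result allows data-driven tuning and non-negativity constraints, and convergence at a finite index needs no positivity. We also prove finite-sample bounds that attain the minimax rate over Hölder classes at every point of the path. Finally, we settle whether the two original limits persist for other distances. They do for the energy distance. For the Wasserstein distance in dimension $p$, a penalty $\lambda=o(n)$ recovers them exactly when $\lambda\gg n^{1-2/p}$.

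## 1 Introduction

An individualized treatment rule (ITR) is often learned in one population and used in another. If the rule must belong to a simple class, the best choice depends on the covariate distribution. Methods such as outcome weighted learning (Zhao et al., 2012) then need weights that address both confounding and covariate shift. Importance weights do both, but have large or infinite variance under poor overlap. Overlap weights (Li et al., 2018; Kallus, 2021) are bounded, but represent a different population.

Chen et al. (2024) proposed a compromise. They minimize maximum mean discrepancies (MMDs) among the treated, control and target samples, with a hyperparameter $\alpha$ setting the emphasis on the target. Their Theorem 1 assumes fixed hyperparameters, a compact covariate space, continuity and strict positivity. It shows convergence to overlap weights if $\alpha=0$ and to importance weights otherwise. Since all positive $\alpha$ have the same limit, the theorem does not describe the compromise itself. It also gives no rate. The authors left open the behavior of the weights under the energy and Wasserstein distances.

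The closest other results concern balancing one group to a fixed target, which corresponds to $\alpha=1$. Hirshberg and Wager (2021) proved consistency of signed minimax linear weights for a square-integrable Riesz representer. Rates for signed kernel weights appear in Kanamori et al. (2012), Hirshberg et al. (2019) and Singh (2021). Son et al. (2026) proved consistency of the constrained weights of Wong and Chan (2018), and Dunipace (2021) studied optimal transport weights.

Trading fidelity to the target for precision is also an established idea (Kallus, 2021; Kallus and Santacatterina, 2022; Kwon and Sun, 2025). Wang (2026) studied a finite-dimensional analogue of the case $\alpha=0$. To our knowledge, none of this work identifies the intermediate limits of three-way balancing or the rate at which they are reached.

In this paper, we identify those limits, give a necessary and sufficient condition for each, and determine the range of penalties that works for all distributions (Theorem 1). We then prove finite-sample bounds and a matching minimax lower bound (Theorems 2 and 3). These results cover both signed and non-negative weights. Theorem 4 gives the sharp penalty threshold for the Wasserstein distance.

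## 2 Preliminaries

The source sample consists of $n$ i.i.d. copies of $(X,A,Y)$. Here $X$ takes values in a measurable space $\mathcal X$, $A\in\{0,1\}$ is the treatment and $Y$ is the outcome. Let $P$ be the law of $(A,X)$, let $P_X$ be the law of $X$, and let $\pi(x)=P(A=1\mid X=x)$. An independent target sample consists of $n_t$ i.i.d. covariates with law $Q$. In asymptotic statements, $n_t/n$ has a positive finite limit. This is the design of Chen et al. (2024), conditional on the population indicators.

We write $P_n,Q_n$ for the empirical measures and $\mu f=\int f\,d\mu$. The norms of $L^2(P)$ and $L^2(P_n)$ are $\|\cdot\|$ and $\|\cdot\|_n$. For a function class $\mathcal F$, put
$$D(\mu,\mu')=\sup_{f\in\mathcal F}(\mu-\mu')f .$$
Except in Section 3.4, $\mathcal F$ is the unit ball of a reproducing kernel Hilbert space $\mathcal H$ with kernel $K$. Then $D(\mu,\mu')=\|(\mu-\mu')K\|_{\mathcal H}$ is the MMD, where $\mu K=\int K(x,\cdot)\,d\mu(x)$.

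Define the overlap measure $d\nu=\pi(1-\pi)\,dP_X$ and its mass $C_\pi=\nu(\mathcal X)$.

**Assumption 1.** (Characteristic kernel) $K$ is measurable, $K(x,x)\le1$, $\mathcal H$ is separable, and distinct probability measures have positive MMD.

**Assumption 2.** (Some overlap) $C_\pi>0$.

**Assumption 3.** (Finite variance of importance weights) $Q\ll\nu$ and $g_\infty=dQ/d\nu\in L^2(\nu)$.

The bound on $K$ is a normalization, since rescaling $K$ only rescales the penalty below. Assumption 2 allows $\pi$ to equal 0 or 1 on part of the space and places no restriction on $Q$. Assumption 3 is used only where stated.

Let $\mathcal W$ be either $\mathbb R$ or $[0,\infty)$, and let $\Pi$ be the projection onto $\mathcal W$. For $w\in\mathcal W^n$, set $m_a(w)=n^{-1}\sum_{i:A_i=a}w_i\delta_{X_i}$. Call $w$ *feasible* if both $m_a(w)$ have total mass one. For $\alpha\in[0,1]$ and $\lambda>0$, the three-way balancing weights $\hat w$ minimize
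$$
\alpha\sum_{a=0}^1D\{m_a(w),Q_n\}^2+(1-\alpha)D\{m_1(w),m_0(w)\}^2+\frac\lambda n\|w\|_n^2 \tag{1}
$$
over feasible $w$. The minimizer exists and is unique whenever both treatment groups are nonempty. The analysis of Chen et al. (2024) concerns $\mathcal W=\mathbb R$.

## 3 Method

### 3.1 Population case: balancing to an intermediate population

A weighting function gives the two treatment groups the same covariate distribution when $\pi(x)w(1,x)=\{1-\pi(x)\}w(0,x)$. Up to $P$-null sets, such a function has the form $g(x)|a-\pi(x)|$. It gives both groups the distribution $g\nu$, and its second moment is $\int g^2d\nu$.

The best trade-off between this second moment and distance from the target is therefore given, for $0\le\gamma<\infty$, by
$$
g_\gamma=\mathop{\arg\min}_{g:\mathcal X\to\mathcal W,\ \int g\,d\nu=1}\Big\{\int g^2d\nu+\gamma D(g\nu,Q)^2\Big\}. \tag{2}
$$
For $\gamma\in[0,\infty]$, define
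$$w_\gamma(a,x)=g_\gamma(x)\,|a-\pi(x)|.$$
Since $g_0=1/C_\pi$, the function $w_0$ gives the overlap weights. The function $w_\infty$ gives the importance weights.

**Proposition 1.** *Suppose Assumptions 1 and 2 hold.*

*(a) For $\gamma<\infty$, problem (2) has a unique solution. With $\Delta_\gamma=D(g_\gamma\nu,Q)$, it has the form*
$$g_\gamma=\Pi(G_\gamma),\qquad G_\gamma=c_\gamma+\gamma\Delta_\gamma f_\gamma,$$
*where $f_\gamma\in\mathcal F$ satisfies $(Q-g_\gamma\nu)f_\gamma=\Delta_\gamma$. Moreover, $\Delta_\gamma\le2$ and $|c_\gamma-1/C_\pi|\le2\gamma$.*

*(b) If Assumption 3 holds and $Q\ne\nu/C_\pi$, the functions $w_\gamma$, $\gamma\in[0,\infty]$, are distinct in $L^2(P)$.*

When $Q=\nu/C_\pi$, the target is the overlap population and the path is a single point.

### 3.2 Asymptotic properties

In parts (a) and (b) below, the hyperparameters $(\hat\alpha,\hat\lambda)$ may depend on all the data, including the outcomes. We require only
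$$1/\hat\lambda=O_p(1),\qquad \hat\lambda=o_p(n), \tag{3}$$
and we write $\hat\gamma=2n\hat\alpha/\hat\lambda$.

**Theorem 1.** *Suppose Assumptions 1 and 2 hold, with either choice of $\mathcal W$.*

*(a) Assume (3). Let $\gamma\in[0,\infty]$, and impose Assumption 3 if $\gamma=\infty$. If $\hat\gamma\to\gamma$ in probability, then*
$$\frac1n\sum_{i=1}^n\{\hat w_i-w_\gamma(A_i,X_i)\}^2\overset p\longrightarrow0. \tag{4}$$

*(b) Assume (3), Assumption 3 and $Q\neq\nu/C_\pi$. Then (4) implies that $\hat\gamma\to\gamma$ in probability.*

*(c) Let $\alpha=1$ and let $\lambda_n$ be deterministic. Then (4) holds with $\gamma=\infty$ for every $(\mathcal X,K,P,Q)$ satisfying Assumptions 1–3 if and only if $\liminf\lambda_n>0$ and $\lambda_n/n\to0$.*

With fixed hyperparameters, $\hat\gamma$ either equals zero or diverges, so part (a) contains Theorem 1 of Chen et al. (2024). The whole transition between their two limits occurs in the window $\alpha\asymp\lambda/n$. Part (c) shows that neither restriction in (3) can be removed.

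On a bounded subset of $\mathbb R^p$, the energy distance is the squared MMD for the bounded characteristic kernel $|x|+|x'|-|x-x'|$ (Sejdinovic et al., 2013). Parts (a) and (b) therefore apply to it as well.

The limit of the weights determines which ITR is learned. Define
$$\widehat{\mathcal V}_n(d)=\frac1n\sum_i\hat w_i1\{d(X_i)=A_i\}Y_i,\qquad \mathcal V_\gamma(d)=E[w_\gamma(A,X)1\{d(X)=A\}Y].$$

**Corollary 1.1.** *Suppose (4) holds, $EY^2<\infty$, and $\mathcal D$ is a pointwise measurable VC class of rules. Then $\sup_{d\in\mathcal D}|\widehat{\mathcal V}_n(d)-\mathcal V_\gamma(d)|=o_p(1)$. Consequently, a maximizer $\hat d$ of $\widehat{\mathcal V}_n$ over $\mathcal D$ satisfies $\sup_{\mathcal D}\mathcal V_\gamma-\mathcal V_\gamma(\hat d)=o_p(1)$.*

Under unconfoundedness, $\mathcal V_\gamma$ is the value function under the covariate distribution $g_\gamma\nu$. If the conditional mean outcomes also agree across populations, $\mathcal V_\infty$ is the target value function.

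### 3.3 Finite-sample properties

Let $\psi(x)=(1,K(x,\cdot))\in\mathbb R\oplus\mathcal H$ and $\Sigma_X=E\{\psi(X)\otimes\psi(X)\}$. We use the effective dimension and approximation error familiar from kernel regression (Caponnetto and De Vito, 2007):
$$
\mathcal N(\epsilon)=\operatorname{tr}\{\Sigma_X(\Sigma_X+\epsilon)^{-1}\},\qquad
\mathcal A(h,\epsilon)=\inf_{c\in\mathbb R,\,f\in\mathcal H}\big\{\|h-c-f\|^2+\epsilon\|f\|_{\mathcal H}^2\big\}.
$$

**Theorem 2.** *Suppose Assumption 1 holds, $(\alpha,\lambda)$ is deterministic, and for some $L\ge1$,*
$$1/L\le\lambda\le n,\qquad n\le Ln_t,\qquad C_\pi\ge1/L.$$
*Put $\epsilon=\lambda/n$ and $\gamma=2\alpha/\epsilon$. There is a constant $C$, depending only on $L$, such that each bound below holds for an event $\Omega$ with*
$$\Pr(\Omega^c)\le C/n+4ne^{-\lambda/C}\,1\{\mathcal W=[0,\infty)\}. \tag{5}$$

*(a) If $\gamma\le L$, then*
$$E\big(1_\Omega\|\hat w-w_\gamma\|_n^2\big)\le C\Big[\frac{\mathcal N(\epsilon)}n+\mathcal A\{(1-2\pi)G_\gamma,\epsilon\}\Big].$$

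*(b) If $\alpha>0$ and Assumption 3 holds with $0\le g_\infty\le L$, then*
$$E\big(1_\Omega\|\hat w-w_\infty\|_n^2\big)\le C\Big[\frac{\mathcal N(\epsilon)}n+\mathcal A\{(1-2\pi)g_\infty,\epsilon\}+\mathcal A(g_\infty,1/\gamma)\Big].$$

These bounds give optimal rates. Take $\mathcal X=[0,1]^p$, and fix $\gamma\in[0,\infty]$, $\beta>0$ and $L\ge6$. Let $\mathcal P$ consist of all $(P,Q)$ with $C_\pi\ge1/L$ and Hölder norm $\|\pi\|_{C^\beta}\le L$. When $\gamma=\infty$, also require Assumption 3 with a non-negative $g_\infty$ satisfying $\|g_\infty\|_{C^\beta}\le L$.

**Theorem 3.** *Let $r_n=n^{-2\beta/(2\beta+p)}$.*

*(a) Suppose Assumption 1 holds and $\mathcal H$ is norm-equivalent to the Sobolev space $H^s$, where $s>p/2$ and $s-p/2<\beta<s$. Take $\lambda=n^{1-2s/(2\beta+p)}$. Take $\alpha=\gamma\lambda/(2n)$ if $\gamma<\infty$, and $\alpha=1$ otherwise. Then, for either $\mathcal W$,*
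$$\lim_{M\to\infty}\limsup_n\sup_{\mathcal P}\Pr\big(\|\hat w-w_\gamma\|_n^2>Mr_n\big)=0.$$
*For $\mathcal W=\mathbb R$, this also holds at $\beta=s-p/2$, where $\lambda=1$.*

*(b) There is $c>0$ such that*
$$\liminf_n\inf_{\tilde w}\sup_{\mathcal P}\Pr\big(\|\tilde w-w_\gamma\|_n^2\ge cr_n\big)\ge1/7,$$
*where the infimum is over all weight vectors computed from the data.*

Every $\beta>0$ is covered by a suitable Matérn kernel. For finite $\gamma$, the distributions $P_X$ and $Q$ need not have densities and may be mutually singular.

### 3.4 Beyond kernels: balancing in Wasserstein distance

Now let $\mathcal X=[0,1]^p$ and $\mathcal W=[0,\infty)$. Let $\mathcal F$ consist of the 1-Lipschitz functions vanishing at the origin, so that $D$ is the 1-Wasserstein distance. Define $\hat w$ and $w_\gamma$ by (1) and (2) with this $D$.

**Theorem 4.** *Suppose that $Q$ and both measures $P(A=a,X\in\cdot)$ have continuous, strictly positive densities on $[0,1]^p$.*

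*(a) If $\hat\lambda/n^{1-2/p}\to\infty$, $\hat\lambda/n\to0$ and $\hat\gamma\to\gamma\in[0,\infty]$ in probability, then (4) holds.*

*(b) Let $\lambda_n=O(n^{1-2/p})$ be deterministic, and let $(\alpha,\gamma)$ be $(0,0)$ or $(1,\infty)$. Then $\Pr(\|\hat w-w_\gamma\|_n^2\ge c)\to1$ for some $c>0$. The same holds along subsequences.*

Thus, with a fixed penalty, the Wasserstein analogue of the theorem of Chen et al. (2024) is true for $p=1$ and false for every $p\ge2$. The threshold requires $(\lambda/n)^{1/2}$ to dominate the spacing $n^{-1/p}$ between observations. It parallels the diverging number of neighbors used in matching estimators of a density ratio (Lin et al., 2023).

## 4 Discussion

Three-way balancing estimates a path of populations. Each point of the path has the smallest weight variance among weights that fully balance the treatment groups and come as close to the target. The index $2n\alpha/\lambda$ locates the solution on this path, so tuning grids are better specified in terms of this index than of $\alpha$.

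Some questions remain. The rates in Theorem 3 use known smoothness. The lower bound in Theorem 4 covers only $\alpha\in\{0,1\}$. The choice of $\gamma$ that minimizes target regret depends on the outcomes and the rule class, and we have not addressed it.

## Supplementary material

All proofs follow the references.

---

# Supplementary Material

## S1 Technical proofs

We write $\sigma=2A-1$, $\epsilon=\lambda/n$, $\bar m=(m_1+m_0)/2$ and $\tilde m=(m_1-m_0)/2$. Let $F(w)$ be the objective (1) divided by $\epsilon$. We repeatedly use
$$G\,|A-\pi|=\tfrac12G+\tfrac12\sigma(1-2\pi)G. \tag{S1}$$

Both choices of $\mathcal F$ have the following properties.

* $\mathcal F$ is symmetric, convex, measure-determining and bounded by a constant $\kappa$. Here $\kappa=1$ for the MMD and $\kappa=\sqrt p$ for the Wasserstein distance.
* $\mathcal F$ is compact in a topology in which integration against each finite signed measure is continuous. This is the weak topology of $\mathcal H$ or the uniform topology, respectively.
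* $D(Q_n,Q)=o_p(1)$.

The space $\mathcal L=\operatorname{span}(\mathcal F\cup\{1\})$ is dense in $L^2(\mu)$ for every finite measure $\mu$, by the argument of Fukumizu et al. (2009). Indeed, if $v\perp\mathcal L$, then $v_+\mu$ and $v_-\mu$ have equal mass and distance zero, so $v=0$.

### S1.1 Proof of Proposition 1

(a) We prove this for both distances. The objective (2) is continuous and strongly convex on a nonempty closed convex subset of $L^2(\nu)$, so it has a unique minimizer. Since $g_0$ minimizes its first term, $\Delta_\gamma\le\Delta_0\le2\kappa$.

Consider the convex function
$$g\mapsto\max_{f\in\mathcal F}\Big\{\int g^2d\nu+2\gamma\Delta_\gamma(Q-g\nu)f\Big\}.$$
It has the same directional derivatives at $g_\gamma$ as (2), so $g_\gamma$ minimizes it too. The expression in braces is continuous and convex in $g$, and continuous and affine in $f$. Since $\mathcal F$ is compact and convex, the minimax theorem (Sion, 1958) gives a saddle point $(g_\gamma,f_\gamma)$. If $\gamma\Delta_\gamma>0$, then $f_\gamma$ attains $\Delta_\gamma$. Otherwise we may choose it to do so.

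Put $k=\gamma\Delta_\gamma f_\gamma$. The saddle property says that $g_\gamma$ minimizes $\int(g-k)^2d\nu$ over the constraint set. By continuity, choose $c_\gamma$ with $\int\Pi(c_\gamma+k)\,d\nu=1$. On the constraint set, $\int(g-k)^2d\nu$ and $\int(g-k-c_\gamma)^2d\nu$ differ by a constant. Hence $g_\gamma=\Pi(c_\gamma+k)$. The equation for $c_\gamma$ gives $|c_\gamma-1/C_\pi|\le\|k\|_\infty\le2\kappa^2\gamma$.

(b) Since $\|w_\gamma-w_{\gamma'}\|^2=\int(g_\gamma-g_{\gamma'})^2d\nu$, suppose that $g_\gamma=g_{\gamma'}=g$ with $\gamma<\gamma'$. We show that $\Delta_\gamma=0$. This is immediate if $\gamma'=\infty$.

Otherwise, let $r=(Q-g\nu)K=\Delta_\gamma f_\gamma=\Delta_{\gamma'}f_{\gamma'}$. Then $\Pi(c_\gamma+\gamma r)=\Pi(c_{\gamma'}+\gamma'r)$ holds $\nu$-almost everywhere. If $\mathcal W=\mathbb R$, this makes $r$ a constant $r_0$. If $\mathcal W=[0,\infty)$, it gives $r=r_0$ on $\{g>0\}$ and $r\le r_0$ elsewhere. Because $Q\ll\nu$, both cases yield $\Delta_\gamma^2=(Q-g\nu)r\le0$.

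By (a), $g$ is then constant and $Q=g\nu=\nu/C_\pi$, a contradiction. ∎

### S1.2 Proof of Theorem 1 and Corollary 1.1

There are four steps:

* Step 1. Choose comparison weights.
* Step 2. Prove convergence locally uniformly in $\hat\gamma$.
* Step 3. Deduce the converse.
* Step 4. Show that the range of $\lambda$ is sharp.

The lemma used in Step 1 is proved after the main argument.

**Step 1.** Comparison with oracle weights is standard (Wong and Chan, 2018; Kallus, 2020). Here the imbalance of the oracle weights contributes a term of order $1/\lambda$ to $F$, so we need better balanced weights.

Fix $\gamma$. Put $\mu_n=g_\gamma\nu$ if $\gamma<\infty$, and $\mu_n=Q_n$ if $\gamma=\infty$. By Lemma 1(a) and (3), there are weights $v$, feasible with probability tending to one, such that
$$\|v\|_n^2\le\|w_\gamma\|^2+o_p(1),\qquad \max_aD\{m_a(v),\mu_n\}^2/\epsilon=o_p(1). \tag{S2}$$

**Step 2.** We show that for every $\delta>0$ there is a neighborhood $U$ of $\gamma$ in $[0,\infty]$ with
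$$\Pr(\hat\gamma\in U,\ \|\hat w-w_\gamma\|_n>\delta)\to0. \tag{S3}$$
This implies (a). The argument uses only (S2), $\epsilon=o_p(1)$, Proposition 1(a) and the listed properties of $\mathcal F$. In this step, $m_a$ and $\bar m$ are evaluated at $\hat w$.

**(Case 1: $\gamma<\infty$)** Work on $\{\hat\gamma\le\gamma+1\}$. Drop the subscript from $\Delta,c,f,G$, and put $k=\gamma\Delta f$. By (S2),
$$F(\hat w)\le F(v)\le\|w_\gamma\|^2+\hat\gamma\Delta^2+o_p(1). \tag{S4}$$
In particular, $\|\hat w\|_n$ is at most a constant plus $o_p(1)$.

The triangle inequality gives $D(m_1,m_0)^2\le2\epsilon F(\hat w)=o_p(1)$. Thus $P_n(\sigma\hat wh)=o_p(1)$ for each $h\in\mathcal L$. By density and the Cauchy–Schwarz inequality, the same holds for each $h\in L^2(P_X)$. For $y=G|A-\pi|$, identity (S1) now gives
$$P_n(\hat wy)=c+\bar mk+o_p(1).$$

Every $w\in\mathcal W$ satisfies $w^2\ge(w-\Pi y)^2+2wy-(\Pi y)^2$, and $\Pi y=w_\gamma$. Therefore
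$$\|\hat w\|_n^2\ge\|\hat w-w_\gamma\|_n^2+2c+2\bar mk-\|w_\gamma\|^2-o_p(1).$$
Convexity and the inequality $t^2\ge2\Delta t-\Delta^2$ give
$$
\begin{aligned}
\frac{\hat\gamma}2\sum_aD(m_a,Q_n)^2&\ge\hat\gamma\{2\Delta(Q_n-\bar m)f-\Delta^2\}\\
&\ge2(Q-\bar m)k-\gamma\Delta^2-C|\hat\gamma-\gamma|-o_p(1).
\end{aligned}
$$
The last line uses $|(Q_n-\bar m)f|\le\kappa(1+\|\hat w\|_n)$.

Add these two lower bounds, and use
$$\|w_\gamma\|^2=\int g_\gamma G\,d\nu=c+Qk-\gamma\Delta^2.$$
The result is
$$F(\hat w)\ge\|\hat w-w_\gamma\|_n^2+\|w_\gamma\|^2+\gamma\Delta^2-C|\hat\gamma-\gamma|-o_p(1).$$
With (S4), this gives $\|\hat w-w_\gamma\|_n^2\le C'|\hat\gamma-\gamma|+o_p(1)$, which proves (S3).

**(Case 2: $\gamma=\infty$)** Work on $\{\hat\gamma\ge1\}$. Since $\hat\gamma\le2/\epsilon$, (S2) gives $F(\hat w)\le\|w_\infty\|^2+o_p(1)$.

Choose $h_0,h_1\in\mathcal L$ so that $y(a,x)=h_a(x)$ satisfies $\|y-w_\infty\|\le\delta/4$. We have $D(m_a,Q_n)^2\le2F(\hat w)/\hat\gamma$ and $\sum_aQh_a=P(w_\infty y)$. Hence
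$$P_n(\hat wy)=\sum_am_ah_a\ge P(w_\infty y)-C_\delta\hat\gamma^{-1/2}-o_p(1).$$
Expanding the square and using $\|\hat w\|_n^2\le F(\hat w)$ yields
$$\|\hat w-y\|_n^2\le\|w_\infty-y\|^2+2C_\delta\hat\gamma^{-1/2}+o_p(1).$$
The triangle inequality proves (S3).

**Step 3.** Suppose (4) holds, and let $U$ be an open neighborhood of $\gamma$. For $\gamma'\notin U$, Proposition 1(b) gives $\delta=\|w_{\gamma'}-w_\gamma\|/3>0$. Apply (S3) at $\gamma'$ with this $\delta$ to obtain a neighborhood $U'$. Since $\|\hat w-w_{\gamma'}\|_n\to3\delta$ in probability, $\Pr(\hat\gamma\in U')\to0$. Finitely many such neighborhoods cover the compact set $[0,\infty]\setminus U$. This proves (b).

**Step 4.** Sufficiency in (c) follows from (a). For necessity, consider the two ways the condition can fail.

**(Case 1: $\lambda_n\ge cn$ along a subsequence)** Take a model in which $w_\infty$ is not a function of $A$ alone. Let $u$ be the feasible weights that are constant within groups. Then $P_n\{u(\hat w-u)\}=0$.

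If (4) held, we would have $D\{m_a(\hat w),Q_n\}=o_p(1)$. Comparing $\hat w$ with $(1-t)\hat w+tu$ for fixed $t\in(0,1)$ would give
$$(2t-t^2)\|\hat w-u\|_n^2\le8t^2/c+o_p(1).$$
But $\|\hat w-u\|_n$ would have a positive limit, so this fails for small $t$.

**(Case 2: $\liminf\lambda_n=0$)** Put $t_k=2^{-k}$ for $k\ge1$. Choose increasing $n_k$ with $\lambda_{n_k}\le t_k/12$ and $n_kt_k^2\to\infty$.

Let $\mathcal X$ be a disjoint union of blocks $I_k=I_k'\cup I_k''$. Each of the two parts has $n_k^3$ equally likely points, and their total masses are $t_k-t_k^2$ and $t_k^2$. Use this distribution for both $P_X$ and $Q$, and take $\pi=1/2$, so that $w_\infty=2$. Define
$$K(x,x')=\tfrac121\{x,x'\text{ lie in the same block}\}+\tfrac12\vartheta(x)1\{x=x'\},$$
where $\vartheta=1$ on $I_k'$ and $\vartheta=\lambda_{n_k}$ on $I_k''$. Assumptions 1–3 hold.

Take $n=n_k$. Comparison with $u$ shows that the minimum of (1) is $O_p(1/n)$. Therefore, with probability tending to one:

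* $m_1(\hat w)(I_k)\ge t_k/2$;
* the pooled sample has no ties in $I_k$;
* $P_n(A=1,X\in I_k')\le t_k$ and $P_n(A=1,X\in I_k'')\in[t_k^2/4,t_k^2]$.

On this event, $m_1(\hat w)(I_k'')\ge t_k/4$. Indeed, otherwise some treated unit $i$ in $I_k'$ has $\hat w_i\ge1/4$. Moving a little weight from $i$ to any treated unit $j$ in $I_k''$ cannot decrease (1), so $(1/2+\lambda)\hat w_i\le(3\lambda/2)\hat w_j$. Then every such $j$ has $\hat w_j\ge1/t_k$, which forces $m_1(\hat w)(I_k'')\ge t_k/4$ after all.

The Cauchy–Schwarz inequality on the treated units in $I_k''$ now gives $\|\hat w-2\|_n\ge1/4-2t_k$. Thus (4) fails. ∎

The following lemma uses a ridge-regularized, leave-one-out version of linear calibration (Deville and Särndal, 1992).

**Lemma 1.** *Suppose Assumptions 1 and 2 hold. Fix $\gamma\in[0,\infty]$, with Assumption 3 if $\gamma=\infty$, and define $\mu_n$ as in Step 1. In each part below there are weights $v$, vanishing wherever $w_\gamma$ does, with the stated properties.*

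*(a) The weights are feasible with probability tending to one, $\|v-w_\gamma\|_n=o_p(1)$, and $\max_aD\{m_a(v),\mu_n\}=o_p(n^{-1/2})$.*

*(b) If $|w_\gamma|\le B$ and the bounds on $\lambda$ and $n_t$ in Theorem 2 hold, the weights are feasible on an event $\Omega$ satisfying (5), and*
$$E\Big[1_\Omega\Big(\|v-w_\gamma\|_n^2+\epsilon^{-1}\max_aD\{m_a(v),\mu_n\}^2\Big)\Big]\le C\mathcal N(\epsilon)/n.$$
*Here $C$ depends only on $B$ and $L$.*

*Proof.* We treat each group $a$ separately. Write $|\cdot|$ also for the norm of $\mathbb R\oplus\mathcal H$, so that $|\psi|^2\le2$. Put $\mu=g_\gamma\nu$, $\psi_i=\psi(X_i)$ and $b_i=1\{A_i=a\}w_\gamma(A_i,X_i)$. Then $E(b_i\psi_i)=\mu\psi$. For $\rho>0$, define
$$M_i=|b_i|\,\psi_i\otimes\psi_i,\quad \Sigma=EM_i,\quad T=E(b_i^2\,\psi_i\otimes\psi_i),\quad R=(\Sigma+\rho)^{-1}.$$

The vectors $\zeta_0=(\mu_n-\mu)\psi$ and $\zeta_i=(\mu\psi-b_i\psi_i)/n$, $1\le i\le n$, are independent and centered. Their sum $\xi$ has covariance operator
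$$\Gamma\preceq T/n+\Sigma/n_t.$$
Indeed, $\zeta_0=0$ if $\gamma<\infty$, and $\Sigma=Q(\psi\otimes\psi)$ if $\gamma=\infty$. Set
$$u_i=\langle\psi_i,R(\xi-\zeta_i)\rangle,\qquad v_i'=b_i+|b_i|u_i,\qquad e=\mu_n\psi-P_n(v'\psi).$$
Direct expansion gives
$$e=\rho R\xi+\frac1n\Sigma R(\xi-\zeta_0)-\frac1n\sum_{i=1}^n\ \sum_{0\le j\le n,\,j\ne i}(M_i-\Sigma)R\zeta_j. \tag{S5}$$

Let $t_1=\operatorname{tr}(TR\Gamma R)$ and $t_2=\rho^2\operatorname{tr}(R\Gamma R)$. By independence,
$$E(b_i^2u_i^2)=\sum_{j\ne i}E\big(b_i^2\langle\psi_i,R\zeta_j\rangle^2\big)\le t_1.$$
Each summand of the double sum in (S5) is centered in both arguments. Two summands are therefore orthogonal unless they have the same unordered pair of indices. The last term of (S5) thus has second moment at most $2n^{-2}\sum_{i}\sum_{j\ne i}E|M_iR\zeta_j|^2\le4t_1/n$. Consequently,
$$E\|v'-b\|_n^2\le t_1,\qquad E|e|^2\le3\big(t_2+2Eb_1^2/n^3+4t_1/n\big). \tag{S6}$$

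The first coordinate of $e$ is $e_0=1-P_nv'$. On $\{|e|\le1/2\}$, put $v=v'/(1-e_0)$. Since $\|\mu_nK\|_{\mathcal H}\le3$ by Proposition 1,
$$D\{m_a(v),\mu_n\}\le8|e|,\qquad\|v-b\|_n\le2\|v'-b\|_n+2|e|\,\|b\|_n. \tag{S7}$$
These weights have the required mass. If $\mathcal W=[0,\infty)$, they are non-negative whenever $\max_i|u_i|\le1$.

(a) Take $\rho=n^{-1/4}$. Then $t_1\le\rho^{-2}\operatorname{tr}T\operatorname{tr}\Gamma=O(n^{-1/2})$, and
$$nt_2\le E\big[\{b_1^2+(n/n_t)|b_1|\}\,|\rho R\psi_1|^2\big].$$
As $\rho\to0$, the contraction $\rho R$ converges strongly to the projection onto $\ker\Sigma$. That projection annihilates $\psi_1$ almost surely on $\{b_1\ne0\}$. Dominated convergence gives $nt_2\to0$, so $nE|e|^2\to0$.

Also, $\sum_jE|\zeta_j|^2=O(1/n)$ implies
$$\max_i|u_i|\le\sqrt2\,\rho^{-1}\big(|\xi|+\max_i|\zeta_i|\big)=O_p(n^{-1/4}).$$
Now (S6) and (S7) prove (a).

(b) Take $\rho=\epsilon$, and assume $B\ge1$. We have $T\preceq B\Sigma$, $\Gamma\preceq C\Sigma/n$ and $\Sigma\preceq B\Sigma_X$. Comparing eigenvalues gives $\operatorname{tr}(\Sigma R)\le B\mathcal N(\epsilon)$. Hence $t_1\le C\mathcal N(\epsilon)/n$ and $t_2\le C\epsilon\mathcal N(\epsilon)/n$.

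Since $1/n\le L\epsilon$ and $1/2\le\mathcal N(\epsilon)\le2/\epsilon$, (S6) yields
$$E|e|^2\le C\epsilon\mathcal N(\epsilon)/n\le 2C/n.$$
Markov's inequality bounds $\Pr(|e|>1/2)$ by $8C/n$.

Given $X_i$, the variable $u_i$ is a sum of independent centered contributions from the other source and target observations. Each is bounded by $C/(n\epsilon)=C/\lambda$. Their total variance is at most $\langle\psi_i,R\Gamma R\psi_i\rangle\le C/\lambda$. Bernstein's inequality gives $\Pr(|u_i|>1)\le2e^{-\lambda/C}$, after enlarging $C$. A union bound over units and groups gives (5), and (S6)–(S7) give the moment bound. ∎

**Proof of Corollary 1.1.** Replacing $\hat w$ by $w_\gamma$ changes $\widehat{\mathcal V}_n(d)$ by at most $\|\hat w-w_\gamma\|_n(n^{-1}\sum_iY_i^2)^{1/2}=o_p(1)$, uniformly in $d$. The functions $w_\gamma Y1\{d(X)=A\}$ form a VC-subgraph class with an integrable envelope, so they obey a uniform law of large numbers. The regret of $\hat d$ is at most twice the uniform error. ∎

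### S1.3 Proof of Theorem 2

Put $\eta=(4-2\alpha)/\epsilon$, so that $\gamma\le2/\epsilon\le\eta\le4/\epsilon$. The parallelogram identity gives
$$F(w)=\|w\|_n^2+\eta\|\tilde m(w)K\|_{\mathcal H}^2+\gamma\|\{\bar m(w)-Q_n\}K\|_{\mathcal H}^2.$$
For $c,c'\in\mathbb R$ and $f,r\in\mathcal H$, set $y=\frac12(c+\gamma r)+\frac12\sigma(c'+f)$ and
$$
\Psi(w)=P_n\{(w-y)^2-(\Pi y-y)^2\}+\eta\|\tilde m(w)K+f/\eta\|_{\mathcal H}^2+\gamma\|\{\bar m(w)-Q_n\}K+r\|_{\mathcal H}^2.
$$
Feasible weights satisfy $P_n(wy)=c+\gamma\bar m(w)r+\tilde m(w)f$, so $\Psi-F$ is constant on the feasible set. Also, $(w-y)^2-(\Pi y-y)^2\ge(w-\Pi y)^2$ for $w\in\mathcal W$. Hence every feasible $v$ satisfies
$$\|\hat w-\Pi y\|_n^2\le\Psi(\hat w)\le\Psi(v). \tag{S8}$$

Let $G=G_\gamma$ in (a) and $G=g_\infty$ in (b). Put $y^\circ=G|A-\pi|$. Then $w^\circ=\Pi y^\circ$ is the function to be estimated, and $|w^\circ|\le5L$. Take $v$, $\mu_n$ and $\Omega$ from Lemma 1(b) for $w^\circ$. At every sample point,
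$$(v-y)^2-(\Pi y-y)^2\le2(v-w^\circ)^2+2(y-y^\circ)^2.$$
This is immediate where $w^\circ=y^\circ$. Elsewhere, $\mathcal W=[0,\infty)$, $y^\circ<0$ and $v=w^\circ=0$, so the left side equals $y_+^2\le(y-y^\circ)^2$.

Both $\|\tilde m(v)K\|_{\mathcal H}$ and $\|\{\bar m(v)-\mu_n\}K\|_{\mathcal H}$ are at most $\max_aD\{m_a(v),\mu_n\}$. Moreover, $|\Pi y-w^\circ|\le|y-y^\circ|$. For deterministic $c,c',f,r$, (S8) and Lemma 1(b) therefore give
$$
E\big(1_\Omega\|\hat w-w^\circ\|_n^2\big)\le C\Big\{\frac{\mathcal N(\epsilon)}n+\|y-y^\circ\|^2+\epsilon\|f\|_{\mathcal H}^2+\gamma E\|(\mu_n-Q_n)K+r\|_{\mathcal H}^2\Big\}.
$$

For (a), take $c=c_\gamma$ and $r=(Q-g_\gamma\nu)K$, so that $c+\gamma r=G$. The last term is at most $\gamma/n_t\le L^2/n$, which is absorbed by the first. By (S1), $y-y^\circ=\frac12\sigma\{c'+f-(1-2\pi)G\}$. Taking the infimum over $(c',f)$ proves (a).

For (b), take $r=k/\gamma$ with $k\in\mathcal H$. The last term equals $\|k\|_{\mathcal H}^2/\gamma$, and
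$$y-y^\circ=\tfrac12(c+k-G)+\tfrac12\sigma\{c'+f-(1-2\pi)G\}.$$
Taking the infimum over $(c,k)$ and $(c',f)$ proves (b). ∎

### S1.4 Proof of Theorem 3

**Step 1.** We first prove the upper bound. For $s>p/2$, a fixed ball of $H^s([0,1]^p)$ has log covering number at most $Ct^{-p/s}$ at radius $t$ in the uniform norm (Birman and Solomjak, 1967).

Let $\tau_j$ be the $j$th largest eigenvalue of $\Sigma_X$. The functions $\langle\theta,\psi(\cdot)\rangle$ with $|\theta|\le1$ lie in a fixed Sobolev ball. In $L^2(P_X)$ they include a $j$-dimensional ball of radius $\tau_j^{1/2}$, which needs at least $2^j$ balls of half that radius to cover it. Thus $\tau_j\le Cj^{-2s/p}$, and
$$\mathcal N(\epsilon)\le C\epsilon^{-p/(2s)}$$
uniformly over $P_X$.

A function $h$ of bounded $C^\beta$ norm has a compactly supported extension whose $j$th Littlewood–Paley block has uniform and $L^2$ norms $O(2^{-j\beta})$ (Triebel, 1983). Retain the blocks with $2^j\le\epsilon^{-1/(2s)}$. Since $\beta<s$, the resulting function $h_\epsilon$ satisfies
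$$\|h-h_\epsilon\|_\infty^2+\epsilon\|h_\epsilon\|_{\mathcal H}^2\le C\epsilon^{\beta/s}. \tag{S9}$$

If $\gamma=\infty$, apply (S9) to $g_\infty$ and $(1-2\pi)g_\infty$. If $\gamma<\infty$, apply it to $h=1-2\pi$ and approximate $hG_\gamma$ by $h_\epsilon G_\gamma$. This costs only a constant factor, because $H^s$ is a Banach algebra and Proposition 1 bounds $\|G_\gamma\|_{H^s}$.

The bound in Theorem 2 is therefore $C\{n^{-1}\epsilon^{-p/(2s)}+\epsilon^{\beta/s}\}=O(r_n)$. The right side of (5) tends to zero in each stated case. Markov's inequality proves (a).

**Step 2.** For the lower bound, divide the cube into $N=h^{-p}$ cells of side $h=1/\lceil n^{1/(2\beta+p)}\rceil$. Let $\varphi_j$ be translated and rescaled copies of a smooth bump. Each is supported inside its cell, takes values in $[0,1]$, and equals one on the central cube of side $h/2$. For $\theta\in\{-1,1\}^N$, put
$$\pi_\theta=\tfrac12+c_0h^\beta\sum_j\theta_j\varphi_j .$$

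Let $P_X$ be uniform and let $Y=0$. The product $\pi_\theta(1-\pi_\theta)$ does not depend on $\theta$, so neither do $\nu$ and $Q=\nu/C_\pi$. For small $c_0$, we have $\pi_\theta\in[1/4,3/4]$ and all these models lie in $\mathcal P$. In each of them, $w_\gamma=|A-\pi_\theta|/C_\pi$ for every $\gamma$.

Models differing in one sign have Kullback–Leibler divergence at most $22c_0^2nh^{2\beta+p}$. For small $c_0$, their total variation distance is therefore at most $1/2$. Assouad's lemma (Tsybakov, 2009, Theorem 2.12) then says that any estimator of $\theta$ has, for some $\theta$, an expected fraction of wrong signs of at least $1/4$. That fraction is at least $1/8$ with probability at least $1/7$.

Given $\tilde w$, define $\tilde\pi_i$ by $C_\pi\tilde w_i=\frac12+\sigma_i(\frac12-\tilde\pi_i)$. Then $\|\tilde w-w_\gamma\|_n\ge\|\tilde\pi-\pi_\theta\|_n$. Estimate $\theta_j$ by the sign of the average of $\tilde\pi_i-1/2$ in the $j$th central cube.

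By Chernoff's inequality, every central cube contains at least $2^{-p-1}nh^p$ source points with probability tending to one, uniformly in $\theta$. Each wrong sign then contributes at least $2^{-p-1}c_0^2h^{2\beta+p}$ to $\|\tilde\pi-\pi_\theta\|_n^2$. Summing over $N/8$ cells proves (b). ∎

### S1.5 Proof of Theorem 4

**Step 1.** Assumptions 2 and 3 hold here. By Step 2 of Section S1.2, part (a) follows once we verify (S2).

Choose a deterministic dyadic $h\to0$ with $nh^p\to\infty$ and $h^2/\epsilon=o_p(1)$. This is possible because $n^{2/p}\epsilon\to\infty$ in probability. Fix $a$, and write $P^a(I)=P(A=a,X\in I)$, with empirical version $P_n^a$.

Call a dyadic cube $I$ *deficient* if $P_n^a(I)<P^a(I)/2$. A cube of side $2^jh$ has *level* $j$. By Chernoff's inequality, it is deficient with probability at most $q_j=\exp(-cnh^p2^{jp})$. All expectations below are restricted to the event that the unit cube is not deficient, which has probability tending to one.

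For each level-0 cube $I$, find the smallest non-deficient dyadic cube containing it. Spread the mass $\mu_n(I)$ evenly over the group-$a$ observations in that cube. This defines feasible weights $v$ for group $a$. Since $\mu_n$ is independent of the source sample,
$$E\,D\{m_a(v),\mu_n\}\le\sqrt p\,h\Big(1+\sum_{j\ge1}2^jq_{j-1}\Big)=O(h).$$
This gives the second part of (S2).

For the first part, write $v=\sum_jv^{(j)}$ according to the level of the cube used. Put $S_j=\sum_{I\text{ of level }j}\mu_n(I)^2/P^a(I)$. With $\mu=g_\gamma\nu$, the Cauchy–Schwarz inequality and the binomial variance give, at each level,
$$
\sum_I\frac{\mu(I)^2}{P^a(I)}\le V_a:=P(1\{A=a\}w_\gamma^2),\qquad
E\sum_I\frac{(\mu_n-\mu)(I)^2}{P^a(I)}\le\frac C{n_th^p}.
$$
Hence $\sup_jES_j=O(1)$ and $S_0\le V_a+o_p(1)$.

A cube of level $j\ge1$ is used only if it has a deficient child. Therefore $E\|v^{(j)}\|_n^2\le2^{p+1}q_{j-1}ES_j$, and $\sum_{j\ge1}\|v^{(j)}\|_n=o_p(1)$. Finally, $1/t\le1+2|t-1|$ for $t\ge1/2$, so
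$$\|v^{(0)}\|_n^2\le S_0+2\sum_{I\text{ of level }0}\frac{\mu_n(I)^2}{P^a(I)}\Big|\frac{P_n^a(I)}{P^a(I)}-1\Big|.$$
The last sum has expectation $O\{(nh^p)^{-1/2}\}$. Adding the two groups proves (S2).

**Step 2.** For (b), we first derive an optimality condition. Call the controls *partners* if $\alpha=0$, and call the target observations *partners* if $\alpha=1$. Their measure is $m_0(\hat w)$ or $Q_n$, respectively. Let $W$ be its distance from $m_1(\hat w)$, and fix an optimal coupling.

Suppose a partner at $z$ is coupled to a treated unit $i$ with positive mass. Reassign a small mass $t$ from this pair to $z$ and another treated unit $j$. The distance changes by at most $t(|X_j-z|-|X_i-z|)$, and the penalty changes by $2\epsilon t(\hat w_j-\hat w_i)+O(t^2)$. Optimality of $\hat w$ gives
$$\hat w_j-\hat w_i\ge\frac W\epsilon\big(|X_i-z|-|X_j-z|\big). \tag{S10}$$

**Step 3.** Put $\ell=n^{-1/p}$, so that $\epsilon\le L\ell^2$ for some $L$. The function $w_\gamma$ is continuous in $x$ and takes values in some $[b,B]$ with $b>0$. Choose $b'>0$ with $b'\le\min(b/2,n/n_t)$ for all large $n$, and an integer $M\ge(B+2)/b'$.

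Place of order $n$ disjoint balls of radius $4\ell$ in the cube. The *core* of a ball is the concentric ball of radius $\ell$. Call a ball *special* if it contains exactly one treated unit, that unit lies in the core, and the core contains at least $M$ partners.

The relevant multinomial counts have means bounded away from zero and infinity. Each ball is therefore special with probability bounded below. Changing one observation changes the number of special balls by at most two, so this number has variance $O(n)$ by the Efron–Stein inequality. With probability tending to one, there are thus at least $2c_1n$ special balls, for some $c_1>0$.

Set $c_2=c_1/L$ and $\delta=\min(1,b/2,c_2/4)$. Call a source unit *bad* if $|\hat w_i-w_\gamma(A_i,X_i)|>\delta$. It suffices to show that a fixed positive fraction of the units are bad.

Suppose fewer than $c_1n$ are bad. Then at least $c_1n$ special balls contain no bad unit. In each of these, the partners in the core carry mass at least $(B+2)/n$, while the treated unit carries at most $(B+1)/n$. Mass at least $1/n$ must therefore leave the ball, over a distance of at least $3\ell$. It follows that $W\ge c_1\ell$ and $W/\epsilon\ge c_2/\ell$.

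Fix one of these balls, with treated unit $j$. Choose a partner at $z$ in its core that is coupled to a treated unit $i$ outside the ball. Since $|X_j-z|\le2\ell$ and $|X_i-z|\ge3\ell$, (S10) yields
$$B+1\ge\hat w_j-\hat w_i\ge\frac{c_2|X_i-z|}{3\ell}\ge c_2.$$
Hence $|X_i-X_j|\le C\ell$. Uniform continuity gives $|w_\gamma(1,X_i)-w_\gamma(1,X_j)|\le\delta$ for large $n$. Since $j$ is not bad and $\hat w_j-\hat w_i\ge4\delta$, unit $i$ is bad.

Only a bounded number of the disjoint balls come within distance $C\ell$ of any one unit. There are therefore at least $c_3n$ bad units, for a constant $c_3>0$. In either case, $\|\hat w-w_\gamma\|_n^2\ge\delta^2\min(c_1,c_3)$ with probability tending to one. ∎
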